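\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\crit}{\operatorname{cr}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{center}
{\large\bf The Critical Number of Players for Best Approximate Solutions of Generalized Nash Games Can Be Any Cardinal}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
A generalized Nash game with non-self constraint maps has a best approximate solution, whatever the number of players, when its strategy sets are approximatively compact and the usual continuity, convexity and compactness conditions hold. We ask whether the number of players matters for other strategy sets. The critical number of a convex set is the least number of players in such a game on that set having no best approximate solution. We prove that every cardinal $\kappa\ge2$, finite or infinite, is the critical number of a closed convex proximinal set. The finite values are attained by subspaces of finite codimension in a Hilbert space whose norm is perturbed arbitrarily little. We also prove that an infinite critical number never exceeds the density of the set. This gives an existence theorem for arbitrarily many players whose hypothesis involves only minimizing sequences.

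\medskip\hrule

\section{Introduction}\label{s1}

In a generalized Nash equilibrium problem (GNEP), which goes back to Debreu \cite{debreu}, the feasible set of a player depends on the choices of the others. Tian and Zhou \cite{tian} treated an arbitrary set of players in locally convex spaces. Aussel, Sultana and Vetrivel \cite{aussel} allowed the feasible sets to leave the strategy sets and introduced projected solutions. Further existence results for projected solutions appear in \cite{bueno,calderon,castellani}. Sultana and Valecha \cite{SV} proposed a related notion for a possibly uncountable set of players, in the tradition of the best approximation theorems of Fan \cite{fan} and Reich \cite{reich}.

Their model is as follows. Each player $i\in I$ has a locally convex Hausdorff space $Y_i$, a continuous semi-norm $p_i$ on it, and a non-empty convex strategy set $X_i\subseteq Y_i$. Put $X_{-i}=\prod_{j\ne i}X_j$. The player has a payoff $u_i:\prod_jY_j\to\mathbb R$ and a constraint map $F_i:X_{-i}\to2^{Y_i}$. We call the game \emph{admissible} if, for all $i$,
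\begin{itemize}
\item[(a)] $u_i$ is upper semi-continuous, and quasi-concave in $y_i$;
\item[(b)] $F_i$ is upper semi-continuous, with non-empty closed convex values and relatively compact range;
\item[(c)] $u_i$ is feasible path transfer lower semi-continuous: given $y_i\in F_i(x_{-i})$ and $\epsilon>0$, every $x_{-i}'$ near $x_{-i}$ admits $y_i'\in F_i(x_{-i}')$ with $u_i(x_{-i}',y_i')>u_i(x_{-i},y_i)-\epsilon$.
\end{itemize}
A point $x\in\prod_iX_i$ is a \emph{best approximate solution} if each $x_i$ is a $p_i$-nearest point in $X_i$ to some maximizer of $u_i(x_{-i},\cdot)$ over $F_i(x_{-i})$.

\begin{theorem}\cite[Theorem 4.1]{SV}\label{tSV}
If every $X_i$ is approximatively compact with respect to $p_i$, then every admissible game has a best approximate solution.
\end{theorem}

The size of $I$ plays no part in this theorem, because the hypothesis makes the nearest point maps upper semi-continuous with compact values, and this property passes to all products. Suppose instead that we only know that all admissible games with few players on a set $X$ have solutions. Do those with many players have solutions too? If not, is there at least some number of players, perhaps $\aleph_0$ or the continuum, beyond which nothing changes? We have not found these questions in the literature. Both have negative answers.

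\begin{theorem}\label{tmain}
For every cardinal $\kappa\ge2$ there are a locally convex Hausdorff space $Y$, a continuous semi-norm $p$ and a closed convex proximinal set $X\subseteq Y$ with the following properties, where every player is given the data $(Y,p,X)$:
\begin{itemize}
\item[(i)] every admissible game with fewer than $\kappa$ players has a best approximate solution;
\item[(ii)] some admissible game with $\kappa$ players has none.
\end{itemize}
For finite $\kappa$, one can take for $Y$ a separable Hilbert space, for $X$ a subspace of codimension $\kappa$, and for $p$ a norm arbitrarily close to the Hilbert norm.
\end{theorem}

No set-theoretic assumption beyond ZFC is used. The closest results that we know concern powers of topological spaces. Frol\'ik \cite{frolik} showed that countable compactness and pseudocompactness can first fail at any prescribed finite power, or at the countable power. For countable compactness there is a universal bound: by Ginsburg and Saks \cite{GS}, the power $2^{\mathfrak c}$ decides all powers. Theorem \ref{tmain} shows that our problem has no such bound. In approximation theory, Brown \cite{brown1} constructed a Chebyshev subspace of codimension two with discontinuous metric projection in a reflexive space. Our subspaces are of a similar kind, but we must also prove existence theorems on them.

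Section \ref{s2} introduces the critical number of players, and Section \ref{s3} collects the tools. Theorem \ref{tmain} is proved in Section \ref{s41} for finite $\kappa$ and in Section \ref{s42} for infinite $\kappa$. Section \ref{s43} bounds the critical number by the density of the strategy set and extends Theorem \ref{tSV}. Section \ref{s44} treats quasi-optimization problems.

\section{Concept of Critical Number of Players}\label{s2}

Let $X$ be a non-empty convex subset of a locally convex Hausdorff space $Y$ with continuous semi-norm $p$. We write
$$d_p(y,X)=\inf_{x\in X}p(y-x),\qquad Pr(y)=\{x\in X: p(y-x)=d_p(y,X)\}.$$
The set $X$ is \emph{proximinal} if every $Pr(y)$ is non-empty, and \emph{Chebyshev} if every $Pr(y)$ is a singleton. A net $(x_\nu)$ in $X$ is \emph{minimizing} if $p(y-x_\nu)\to d_p(y,X)$ for some $y\in Y$. The set $X$ is \emph{approximatively compact} if every minimizing net has a cluster point in $X$. For real $a$ we put $[a]=\min\{1,\max\{0,a\}\}$.

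\begin{definition}
A \emph{game on $(X,p)$} is a game with $Y_i=Y$, $p_i=p$ and $X_i=X$ for all $i$. The \emph{critical number} $\crit(X,p)$ is the least number of players in an admissible game on $(X,p)$ without a best approximate solution. If there is no such game, we write $\crit(X,p)=\infty$.
\end{definition}

An unsolvable game stays unsolvable when we add players whom the original players ignore. Hence unsolvable games exist for exactly those numbers of players that are at least $\crit(X,p)$. With one player the constraint map is constant, so $\crit(X,p)=1$ if and only if $X$ is not proximinal. Theorem \ref{tSV} gives $\crit(X,p)=\infty$ for approximatively compact sets. The next example shows how several players can together exploit a discontinuity of $Pr$.

\begin{example}
Let $p$ be the norm of $Y$, and let $X$ be a convex Chebyshev set with discontinuous $Pr$. Then $\crit(X,p)\le3$. Indeed, take $y_k\to y_0$ with $p(Pr(y_k)-Pr(y_0))\ge\epsilon>0$, and a path $\gamma$ in $Y$ with $\gamma(0)=y_0$ and $\gamma(1/k)=y_k$. Let $(a_1(s),a_2(s))$, $0\le s\le1$, parametrize the staircase through $(1,1),(\frac12,1),(\frac12,\frac12),(\frac13,\frac12),\dots$, with the origin corresponding to $s=0$ only. Identify a segment in $X$ with $[0,1]$, and let $s:X\to[0,1]$ be a continuous retraction onto it. Use zero payoffs and the single-valued constraints
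$$f_i=\gamma(a_i(s(x_3)))\quad(i=1,2),\qquad f_3=\Big[1-\epsilon^{-1}\max_{i=1,2}p(x_i-Pr(y_0))\Big].$$
At a solution, $s(x_3)=0$ would force $s(x_3)=1$. If $s(x_3)>0$, then one of $f_1,f_2$ equals some $y_k$, which forces $s(x_3)=0$.
\end{example}

\begin{remark}
The definition in \cite{SV} does not explicitly require the maximizer to be feasible, although the solutions constructed there have this property. Theorem \ref{tmain} holds under either reading. Our unsolvable games have continuous single-valued constraints $F_i=\{f_i\}$ on closed sets. Their zero payoffs may be replaced by $u_i=[1-p(y_i-f_i(x_{-i}))]$, extended by $0$ for $x_{-i}\notin X_{-i}$. Any $y_i$ that is at least as good as $f_i(x_{-i})$ then has the same nearest points as $f_i(x_{-i})$.
\end{remark}

\section{Preliminaries}\label{s3}

\subsection{Basic Notations and Definitions}

A map $M:T\to2^V$ from a topological space to a locally convex Hausdorff space is called a \emph{Kakutani map} if it has non-empty convex values, closed graph and relatively compact range. Such a map is upper semi-continuous with compact values. By the Kakutani--Fan--Glicksberg theorem \cite{AB}, a Kakutani map of a non-empty compact convex subset of $V$ into itself has a fixed point.

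A family of Kakutani maps $M_i:X_{-i}\to2^{Y_i}$ will be called a \emph{system}. A \emph{solution} of the system is a point $x$ such that
$$x_i\in Pr_i(M_i(x_{-i}))\quad\text{for all }i\in I.$$
The maximizing maps of an admissible game form a system, by quasi-concavity and the maximum theorem of Tian and Zhou \cite[Theorem 1]{tian}; see the proof of \cite[Theorem 4.1]{SV}. Conversely, every system arises in this way, with $F_i=M_i$ and $u_i=0$. We may therefore work with systems throughout.

The first lemma adapts a standard property of minimal convex-valued upper semi-continuous maps (see \cite{phelps}).

\begin{lemma}\label{lmin}
Let $M:T\to2^V$ be a Kakutani map, $p$ a continuous semi-norm on $V$, and $q:V\to V/\ker p$ the quotient map. There are a Kakutani map $M'\subseteq M$ and a countable family $\mathcal O$ of open subsets of $T$ with the following property. If $t'\in\overline O$ for every $O\in\mathcal O$ with $t\in\overline O$, then $q(M'(t))\subseteq q(M'(t'))$.
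\end{lemma}

\begin{proof}
By Zorn's lemma, $M$ contains a minimal Kakutani map $M'$. The set $C=q(\overline{M(T)})$ is compact in the normed space $V/\ker p$. Hence there is a countable set $\Lambda$ of continuous linear functionals on that space which approximates every such functional uniformly on $C$. Let $\mathcal O$ consist of the open sets
$$O_{\ell,c}=\{t:\ell q>c\text{ on }M'(t)\},\qquad\ell\in\Lambda,\ c\in\mathbb Q.$$
Removing the open set $(T\setminus\overline{O_{\ell,c}})\times\{\ell q>c\}$ from the graph of $M'$ leaves the graph of a Kakutani map. By minimality, nothing has been removed.

Let $t,t'$ be as in the statement and let $y\in M'(t)$. If $\ell q(y)>c$, it follows that $t\in\overline{O_{\ell,c}}$, and hence $t'\in\overline{O_{\ell,c}}$. Upper semi-continuity gives $\max\ell q(M'(t'))\ge c$. Thus $\ell q(y)\le\max\ell q(M'(t'))$ for all $\ell\in\Lambda$, and the separation theorem gives $q(y)\in q(M'(t'))$.
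\end{proof}

We shall also use two classical facts.

\begin{lemma}\label{lset}
Let $\theta$ be an infinite cardinal.
\begin{itemize}
\item[(i)] \cite[Theorem II.1.6]{kunen} Among any $(2^\theta)^+$ sets of size at most $\theta$ there are $(2^\theta)^+$ whose pairwise intersections all equal one set, called the root.
\item[(ii)] \cite[Theorem 2.3.17]{engelking} In a product of spaces of density at most $\theta$, every disjoint family of non-empty open sets has size at most $\theta$.
\end{itemize}
\end{lemma}

\subsection{Concepts related to Finitely Supported Measures}

For a Tychonoff space $G$, let $\mathcal M(G)$ be the space of finitely supported signed measures on $G$, with the weak topology induced by the bounded continuous functions. It is locally convex and Hausdorff. The probability measures form a closed convex subset $\mathcal P(G)$, and $g\mapsto\delta_g$ is continuous. The following fact is well known.

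\begin{lemma}\label{lmeas}
If $\psi:G\times G\to[0,1]$ is continuous, then $(\mu,\nu)\mapsto\iint\psi\,d\mu\,d\nu$ is continuous on $\mathcal P(G)^2$.
\end{lemma}

\begin{proof}
Fix $\mu_0,\nu_0$ and $\epsilon>0$, and let $A$ be the union of the two supports. Choose disjoint open sets $U_a\ni a$, $a\in A$, such that $\psi$ varies by less than $\epsilon$ on each $U_a\times U_b$. Choose continuous $\varphi_a:G\to[0,1]$ equal to $1$ at $a$ and to $0$ off $U_a$, and put $\varphi=\sum_a\varphi_a$. Then
$$\Big|\iint\psi\,d\mu\,d\nu-\sum_{a,b\in A}\psi(a,b)\mu(\varphi_a)\nu(\varphi_b)\Big|\le\epsilon+1-\mu(\varphi)\nu(\varphi).$$
The sum is continuous, and the right side is less than $2\epsilon$ near $(\mu_0,\nu_0)$.
\end{proof}

\section{Main results}\label{s4}

\subsection{Finite Critical Numbers for GNEP}\label{s41}

Fix $n\ge1$. Hilbert norms are denoted by $|\cdot|$, and $(e_k)$ is the standard basis of $\ell_2$. Define $S:[0,1]\to\ell_2$ by $S(0)=0$ and
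$$S(t)=\big[2(n+1)\operatorname{dist}(1/t,\mathbb Z)\big]\,e_{\lfloor1/t\rfloor}\qquad(t>0).$$
This curve is norm continuous on $(0,1]$ and weakly continuous on $[0,1]$. It vanishes at the points $1/k$. For $m\ge0$ let $H_m=(\ell_2)^m$, and for $t,c\in[0,1]^m$ put
$$Z(t,c)=\big(c_j\,t_1\cdots t_{j-1}\,S(t_j)\big)_{j=1}^m\in H_m.$$
Consider the compact convex sets
$$R_m^0(t)=\{Z(t,c):c\in[0,1]^m\},\qquad R_m(t)=\Big\{Z(t,c):c\in[0,1]^m,\ \sum_jc_j\ge1\Big\}.$$
The next lemma implies that the product of $m$ copies of $R_m$ is almost continuous, in a set-valued version of the sense of Stallings \cite{stallings}. The idea is to use the first block for a player whose $t_1$ is largest, and to pass the others on to the remaining blocks.

\begin{lemma}\label{lalmost}
Let $B$ be a compact metric space and $I$ a finite set. For $i\in I$, let $t^i:B\to[0,1]^m$ be continuous and let $A_i\subseteq B$ be closed. Suppose that no point belongs to $A_i$ for more than $m$ indices $i$. Let $E$ be the set of $(b,z)\in B\times H_m^I$ such that, for every $i$,
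$$z_i\in R_m^0(t^i(b)),\qquad\text{and}\qquad z_i\in R_m(t^i(b))\ \text{ if }b\in A_i.$$
Then every open set $W\supseteq E$ contains the graph of a continuous map $B\to H_m^I$.
\end{lemma}

\begin{proof}
We use induction on $m$. For $m=0$ all $A_i$ are empty and $E=B\times\{0\}$. Let $m\ge1$ and write $t^i=(\tau_i,\hat t^i)$, where $\tau_i$ is the first coordinate. Let $\|z\|$ denote the largest norm of an $\ell_2$-block of $z$.

Put $I(b)=\{i:b\in A_i\}$ and $T=\{b:|I(b)|=m\}$. The set $T$ is a finite disjoint union of closed sets on which $I(b)$ is constant. So $\rho(b)=\max_{i\in I(b)}\tau_i(b)$ is continuous on $T$. Extend it to a continuous function $\rho\ge0$ on $B$ that is positive off $T$, and let $T_0=\rho^{-1}(0)$. The sets $T_0\setminus A_i$ are closed. Choose continuous $\chi_i:B\to[0,1]$ equal to $1$ on $A_i$ and to $0$ on $T_0\setminus A_i$. Since $\tau_i=0$ on $T_0\cap A_i$, we have $\chi_i\tau_i=0$ on $T_0$ and $T_0\times\{0\}\subseteq E$. By compactness there are $\delta>0$ and $k\in\mathbb N$ such that
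\begin{equation}\label{ecore}
\{\rho\le1/k\}\times\{\|z\|\le\delta\}\subseteq W,\qquad\chi_i\tau_i\le\delta/2\ \text{ on }\{\rho\le1/k\}.
\end{equation}

Let $B'=\{\rho\ge1/k\}$ and $D_i=\{b\in B'\cap T\cap A_i:\tau_i(b)=\rho(b)\}$. As $S(1/k)=0$, the closed set $D_i$ lies in the relatively open set
$$\{b\in B':\tau_i(b)>0\}\cap\{b:\rho(b)>1/k\text{ or }|S(\tau_i(b))|<\delta\}.$$
Choose a continuous $c_i:B'\to[0,1]$ whose closed support lies in this set and which equals $1$ on a relatively open set $O_i\supseteq D_i$. Then $c_iS(\tau_i)$ is continuous on $B'$ and has norm at most $\delta$ where $\rho=1/k$.

The sets $D_i$ cover $B'\cap T$. Hence no point lies in more than $m-1$ of the closed sets $A_i'=(A_i\cap B')\setminus O_i$. Let $E'\subseteq B'\times H_{m-1}^I$ be the set associated with $\hat t^i$ and $A_i'$. Define the continuous map
$$\Xi(b,\hat z)=\big(c_i(b)S(\tau_i(b)),\ \chi_i(b)\tau_i(b)\hat z_i\big)_{i\in I}.$$
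If $\hat z_i=Z(\hat t^i(b),\hat c)$, then the $i$th component of $\Xi(b,\hat z)$ is $Z\big(t^i(b),(c_i(b),\chi_i(b)\hat c)\big)$. For $b\in A_i\cap B'$ we have $\chi_i(b)=1$, and either $c_i(b)=1$ or $b\in A_i'$. Therefore $(b,\hat z)\in E'$ implies $(b,\Xi(b,\hat z))\in E$.

By the induction hypothesis, the open set
$$\{(b,\hat z):(b,\Xi(b,\hat z))\in W,\ \|\hat z\|<2\}\supseteq E'$$
contains the graph of a continuous map $\hat g$ on $B'$. The map $g(b)=\Xi(b,\hat g(b))$ has its graph in $W$, and $\|g\|\le\delta$ on $\{\rho=1/k\}$. By Dugundji's extension theorem, it extends continuously over $\{\rho\le1/k\}$ with the same bound there. By \eqref{ecore}, the whole graph lies in $W$.
\end{proof}

To turn $R_n$ into a metric projection we prescribe faces of the unit ball, as Brown does in \cite{brown1,brown2}. The unsolvable game uses the shifted grids familiar from dimension theory \cite{ostrand}.

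\begin{theorem}\label{tfin}
Let $n\ge1$ and $\epsilon>0$. There are a separable Hilbert space $Y$, a norm $p$ with $(1-\epsilon)|y|\le p(y)\le(1+\epsilon)|y|$, and a closed $p$-proximinal subspace $X$ of codimension $n+1$ such that:
\begin{itemize}
\item[(a)] if $|I|\le n$, then for every Kakutani map $M:X^I\to2^{Y^I}$ there are $x\in X^I$ and $y\in M(x)$ with $x_i\in Pr(y_i)$ for all $i$;
\item[(b)] some system of $n+1$ single-valued continuous maps on $(X,p)$ has no solution.
\end{itemize}
In particular, $\crit(X,p)=n+1$.
\end{theorem}

\begin{proof}
Let $Y=\mathbb R^{n+1}\oplus H_n\oplus\mathbb R^n$, with points $(v,z,w)$, where $v=(v_0,\dots,v_n)$. Let $X=\{v=0\}$ and fix $0<\eta<1$. Define a Kakutani map $\Theta$ on $\mathbb R^{n+1}$ by
$$\Theta(v)=\{([v_1/v_0],\dots,[v_n/v_0])\}\ \text{ if }v_0\ne0,\qquad\Theta(v)=[0,1]^n\ \text{ if }v_0=0.$$
The set $R(v)=\eta v_0R_n(t)$ does not depend on the choice of $t\in\Theta(v)$, and $R(av)=aR(v)$ for all real $a$. Thus
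$$\Gamma=\{(v,-z,0):|v|=1,\ z\in R(v)\}$$
is symmetric. It is weakly compact, being a weakly continuous image of a compact set of triples $(v,t,c)$. Let $B_Y$ be the Hilbert unit ball, and let $C$ be the closed convex hull of $\Gamma\cup(1-\eta)B_Y$. Then $(1-\eta)B_Y\subseteq C\subseteq(1+\eta\sqrt n)B_Y$. For small $\eta$, the norm $p$ with unit ball $C$ satisfies the stated bounds.

Every point of $C$ has $|v|\le1$. So for $|v|=1$, the points of $C$ with first component $v$ form a face. By Milman's theorem, the extreme points of this face lie in $\Gamma$. By the Krein--Milman theorem, the face is $\{v\}\times(-R(v))\times\{0\}$. Homogeneity now gives $d_p((v,z,w),X)=|v|$ and
\begin{equation}\label{epr}
Pr(v,z,w)=\{0\}\times(z+R(v))\times\{w\}.
\end{equation}

(a) Let $K\subseteq Y^I$ be a compact convex set containing the range of $M$, and let $B=K\times([0,1]^n)^I$. Write $b=(y,(t^i)_i)$ with $y_i=(v^i,z_i,w_i)$. For $\zeta\in H_n^I$ put
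$$x(b,\zeta)=\big((0,z_i+\eta v_0^i\zeta_i,w_i)\big)_{i\in I},\qquad\Phi(b,\zeta)=M(x(b,\zeta))\times\prod_i\Theta(v^i).$$
The set $W=\{(b,\zeta):b\notin\Phi(b,\zeta)\}$ is open. It contains the graph of no continuous map $g$, because $b\mapsto\Phi(b,g(b))$ has a fixed point. Apply Lemma \ref{lalmost} with $m=n$ and $A_i=B$. We obtain $(b,\zeta)\notin W$ with $\zeta_i\in R_n(t^i)$ for all $i$. For $x=x(b,\zeta)$ this means $y\in M(x)$ and $t^i\in\Theta(v^i)$. By \eqref{epr}, $x_i\in Pr(y_i)$.

(b) The players are $0,\dots,n$, and $i\pm1$ is read modulo $n+1$. For $x=(0,z,w)\in X$, let $a(x)\in[0,1]^n$ list the norms of the $n$ blocks of $z$, truncated at $1$. For $r\in\mathbb R^n$ define $s=s(r)\in[0,1]^n$ recursively by
\begin{equation}\label{erec}
s_j=[s_1\cdots s_{j-1}-n2^nr_j],\qquad j=1,\dots,n,
\end{equation}
where the empty product is $1$. For $\tau\in[0,1]$ put $\gamma_i(\tau)=\tau/(1+\frac{i\tau}{n+1})$, so that $\tau/2\le\gamma_i(\tau)\le\tau$. Writing $x_l=(0,z_l,w_l)$, define
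$$f_i(x_{-i})=\big(\eta^{-1}(1,\gamma_i(s_1),\dots,\gamma_i(s_n)),\ 0,\ a(x_{i-1})\big),\qquad s=s\Big(w_{i+1}+\sum_{l\ne i}a(x_l)\Big).$$
These maps are continuous and have bounded finite-dimensional ranges.

Suppose that $x$ is a solution. By \eqref{epr}, $w_{i+1}=a(x_i)$. So all players use the same $s=s(r)$, with $r=\sum_la(x_l)$, and
$$z_i\in R_n(\gamma_i(s_1),\dots,\gamma_i(s_n))\quad\text{for all }i.$$
If $j$ were the first index with $s_j=0$, then $S(0)=0$ would give $r_j=0$, and \eqref{erec} would give $s_j>0$. Hence all $s_j$ are positive.

For fixed $j$, the numbers $1/\gamma_i(s_j)=1/s_j+i/(n+1)$ are equally spaced modulo $1$. At most one of them is at distance less than $1/(2n+2)$ from $\mathbb Z$. As there are $n$ indices $j$ and $n+1$ players, some player $i$ has $|S(\gamma_i(s_j))|=1$ for every $j$. One of the coefficients $c_j$ of $z_i$ is at least $1/n$. For this $j$ we get $r_j\ge n^{-1}2^{-n}s_1\cdots s_{j-1}$. Then $s_j=0$ by \eqref{erec}, a contradiction.
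\end{proof}

\subsection{Infinite Critical Numbers for GNEP}\label{s42}

Fix an infinite cardinal $\kappa$. We build a strategy set in which a certain limit point is missing, but can be replaced in $\kappa$ different ways. A player can rule out finitely many of these ways, so that $\kappa$ players are needed to rule out all of them. The function $\chi$ below pairs a space with the neighbourhood filter of one of its points. This device is known from work on extending functions defined on products (see, for example, \cite{mcarthur}).

For $\beta<\kappa$ define cardinals recursively by
$$\theta_\beta=\max\Big\{\kappa,\ \sup_{\beta'<\beta}2^{\lambda_{\beta'}}\Big\},\qquad\lambda_\beta=(2^{\theta_\beta})^+.$$
A subset of $\lambda_\beta$ is \emph{$\beta$-small} if it has size at most $\theta_\beta$.

Let $\Omega_\beta$ be the set of all subsets of $\lambda_\beta$. The basic neighbourhoods of $\omega\in\Omega_\beta$ are the clopen sets $\{\omega':\omega'\cap D=\omega\cap D\}$, with $D$ $\beta$-small. The element $\lambda_\beta$ of $\Omega_\beta$ is called \emph{full}. Let $\Omega$ be the disjoint topological sum of the spaces $\Omega_\beta$.

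Let $Q_\beta^0$ be the set of functions $h:\lambda_\beta\to[0,1]$ with $\beta$-small support. Let $Q_\beta=Q_\beta^0\cup\{\one\}$, where $\one$ is the constant function $1$. Give $Q_\beta$ the weakest topology in which the functions $h\mapsto\|h-h_0\|_\infty$, for $h_0\in Q_\beta^0$, and $h\mapsto\inf_Dh$, for non-empty $\beta$-small $D$, are continuous. This topology is Tychonoff. At a point of $Q_\beta^0$, the balls of the supremum metric form a neighbourhood base. At $\one$, the sets $\{h:\inf_Dh>1-1/k\}$ form a neighbourhood base, because $1\ge\|h-h_0\|_\infty\ge h(\xi)$ whenever $h_0(\xi)=0$. In particular, $Q_\beta^0$ is dense in $Q_\beta$.

Let $H$ be a Hilbert space with orthonormal basis $\{e_\beta:\beta<\kappa\}\cup\{e_*,e_\circ\}$. Let $B$ be its closed unit ball and $r:H\to B$ the nearest point map. For $j\in\kappa\cup\{*\}$ and $s\in[0,1]$ put $\gamma_j(s)=e_j\cos s+e_\circ\sin s$. In the Tychonoff space
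$$\widehat G=B\times\Omega\times\prod_{\beta<\kappa}Q_\beta,$$
let $G$ be the set of points $(b,\omega,h)$ such that
\begin{itemize}
\item[(G1)] for every $\beta$, $h_\beta=\one$ if and only if $b=e_\beta$;
\item[(G2)] $\omega$ is full if $b=\gamma_*(s)$ for some $s\in(0,1]$;
\item[(G3)] $\omega$ is not full if $b=e_*$.
\end{itemize}
The set $G$ contains $\{|b|<1\}\times\Omega\times\prod_\beta Q_\beta^0$, so it is dense in $\widehat G$. The projection $\pi:G\to B$ is onto. Finally, put
\begin{equation}\label{eX}
Y=H\times\mathcal M(G),\quad p(v,\mu)=|v|,\quad X=\Big\{\Big(\int\pi\,d\mu,\ \mu\Big):\mu\in\mathcal P(G)\Big\}.
\end{equation}
The set $X$ is convex and bounded. It is closed, since it is cut out of $H\times\mathcal P(G)$ by the equations $\langle v,a\rangle=\int\langle\pi,a\rangle\,d\mu$, $a\in H$. It is proximinal, with
\begin{equation}\label{eprX}
Pr(v,\nu)=\{(b,\mu)\in X:b=r(v)\}.
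\end{equation}

\begin{theorem}\label{tinf}
The set $X$ in \eqref{eX} satisfies $\crit(X,p)=\kappa$.
\end{theorem}

\begin{proof}
\emph{Step 1: an unsolvable system with $\kappa$ players.} On $\Omega_\beta\times Q_\beta$ define
$$\chi(\omega,h)=1-\sup\{h(\xi):\xi\in\lambda_\beta\setminus\omega\},\qquad\sup\emptyset=0.$$
This function is continuous at $(\omega,h)$ when $h\in Q_\beta^0$. Indeed, $|\chi(\omega',h')-\chi(\omega,h)|\le\|h'-h\|_\infty$ if $\omega'$ agrees with $\omega$ on the support of $h$. It is also continuous, with value $0$, at $(\omega,\one)$ when $\omega$ is not full. Indeed, if $\xi\notin\omega$, then $0\le\chi(\omega',h')\le1-h'(\xi)$ for all $\omega'$ near $\omega$.

For $g=(b,\omega,h)$ and $g'=(b',\omega',h')$ in $G$, put
$$\psi_\beta(g,g')=\chi(\omega,h_\beta')\,\frac{|b'-e_\beta|}{|b-e_*|+|b'-e_\beta|}$$
if $\omega\in\Omega_\beta$ and $b'\ne e_\beta$, and $\psi_\beta(g,g')=0$ otherwise. This function is continuous on $G\times G$. To see it, we may assume $\omega\in\Omega_\beta$, which is a clopen condition. If $b'\ne e_\beta$, both factors are continuous, by (G1). If $b'=e_\beta$ and $b\ne e_*$, the fraction tends to $0$. If $b'=e_\beta$ and $b=e_*$, the first factor tends to $0$, by (G1) and (G3).

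The set of players is $\kappa\cup\{*,\circ\}$. Write $x_j=(b_j,\mu_j)$ and put
$$\Psi(x_{-\circ})=\sum_{\beta<\kappa}\iint\psi_\beta(g,g')\,d\mu_*(g)\,d\mu_\beta(g').$$
Each term is continuous by Lemma \ref{lmeas}. The term of index $\beta$ lies between $0$ and $m_\beta=\mu_*\{\omega\in\Omega_\beta\}$, and the $m_\beta$ are continuous functions with sum $1$. Near any given point, the terms outside a suitable finite set therefore have arbitrarily small sum. Hence $\Psi$ is continuous. Define
$$f_\circ=([1-2\Psi]e_\circ,0),\qquad f_j=(\gamma_j(s),0)\quad(j\ne\circ),\qquad\text{where }s=[\langle b_\circ,e_\circ\rangle].$$

At a solution, \eqref{eprX} gives $s=[1-2\Psi]$ and $b_j=\gamma_j(s)$ for $j\ne\circ$. Since $\gamma_j(s)$ is an extreme point of $B$, the measure $\mu_j$ is carried by $\pi^{-1}(\gamma_j(s))$. If $s=0$, then all terms of $\Psi$ vanish, so $s=1$. If $s>0$, then (G2) shows that the term of index $\beta$ equals $m_\beta/2$, so $\Psi=1/2$ and $s=0$. Thus there is no solution.

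\medskip
\emph{Step 2: extending a system with fewer players.} Let $(M_i)_{i\in I}$ be a system on $(X,p)$ with $|I|<\kappa$. For $g\in G^I$ put $x(g)=((\pi(g_i),\delta_{g_i}))_{i\in I}\in X^I$, and let $\Phi_i(g)$ be the projection of $M_i(x(g)_{-i})$ to $H$. Then $\Phi_i$ is a Kakutani map with values in a compact convex set $L_i\subseteq H$. Put $L=\prod_iL_i$. By \eqref{eprX}, it suffices to find $v\in L$ and $g\in G^I$ with
\begin{equation}\label{egoal}
v_i\in\Phi_i(g)\quad\text{and}\quad\pi(g_i)=r(v_i)\qquad(i\in I).
\end{equation}
Each compact set $r(L_i)$ contains only finitely many of the vectors $e_\beta$. Since $|I|<\kappa$, we can fix $\alpha<\kappa$ such that
\begin{equation}\label{ealpha}
e_\alpha\notin r(L_i)\quad\text{for all }i\in I.
\end{equation}

For $z\in\widehat G^I$ put $\widehat\Phi_i(z)=\bigcap_U\overline{\operatorname{co}}\,\Phi_i(U\cap G^I)$, where $U$ runs over the open neighbourhoods of $z$. This map has closed graph and convex values. Its values are non-empty because $G^I$ is dense and $L_i$ is compact. It agrees with $\Phi_i$ on $G^I$ by upper semi-continuity. Apply Lemma \ref{lmin} to $\widehat\Phi_i$ and the norm of $H$, obtaining $\Phi_i'\subseteq\widehat\Phi_i$ and a countable family $\mathcal O_i$.

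\medskip
\emph{Step 3: a solution that may violate only (G3).} Let $J=I\times\kappa$. For $j=(i,\beta)$ write $Q_j=Q_\beta$, and let ``$j$-small'' mean $\beta$-small. For $v\in L$ and $h\in\prod_{j\in J}Q_j$, define $z(v,h)\in\widehat G^I$ by
$$z(v,h)_i=\big(r(v_i),\ \lambda_\alpha,\ (h_{i\beta})_{\beta<\kappa}\big),$$
where $\lambda_\alpha$ is the full element of $\Omega_\alpha$. The set
$$W=\Big\{(v,w,h)\in L\times L\times\prod_jQ_j:\ w\notin\prod_i\Phi_i'(z(v,h))\Big\}$$
is open. We construct maps $\sigma_j:[0,1]\to Q_j$, with $\sigma_j(t)=\one$ exactly when $t=0$, such that
\begin{equation}\label{eopen}
\{(v,w,t):(v,w,\sigma(t))\in W\}\ \text{ is open in }L\times L\times[0,1]^J.
\end{equation}
Here $\sigma(t)=(\sigma_j(t_j))_j$. The maps $\sigma_j$ will not be continuous at $0$.

We choose $j$-small sets $\emptyset=D_j^0\subseteq D_j^1\subseteq\cdots$ recursively. We let $\sigma_j(2^{-k})$ be the indicator function of $D_j^k$, interpolate affinely, and put $\sigma_j(0)=\one$. Then $\sigma_j$ is continuous on $(0,1]$, and $\sigma_j(t)=1$ on $D_j^k$ whenever $t\le2^{-k}$.

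Fix a base of $L\times L$ of size at most $\kappa$. Suppose that the sets up to $D_j^k$ have been chosen for all $j$, so that each $\sigma_j$ is known on $[2^{-k},1]$. A \emph{$k$-datum} consists of a member $V$ of the base, disjoint finite sets $J_0,J_1\subseteq J$, and closed intervals $T_j\subseteq[2^{-k},1]$, $j\in J_0$, with rational endpoints. A \emph{witness} for it is a family of $j$-small sets $D_j$, $j\in J_1$, such that $W$ contains every $(v,w,h)$ with
$$(v,w)\in V,\qquad h_j\in\sigma_j(T_j)\ \ (j\in J_0),\qquad h_j=1\text{ on }D_j\ \ (j\in J_1).$$
Choose one witness for each $k$-datum that has one. Let $D_j^{k+1}$ be the union of $D_j^k$ and all the chosen sets $D_j$. There are at most $\kappa$ data, so this set is $j$-small.

To prove \eqref{eopen}, let $(v,w,\sigma(t))\in W$, and take a basic neighbourhood of this point inside $W$, with factor $V$ in $L\times L$. Split the finitely many coordinates $j$ that it restricts into $J_0$, where $t_j>0$, and $J_1$, where $t_j=0$. For $j\in J_0$, choose a closed rational interval $T_j$ that is a neighbourhood of $t_j$ in $(0,1]$ and that $\sigma_j$ maps into the $j$th factor. For large $k$ this is a $k$-datum, and it has a witness by the form of the neighbourhoods of $\one$. The chosen witness shows that $(v',w',\sigma(t'))\in W$ whenever $(v',w')\in V$, $t_j'\in T_j$ for $j\in J_0$, and $t_j'\le2^{-k-1}$ for $j\in J_1$. This proves \eqref{eopen}.

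Put $t_{i\beta}(v)=|r(v_i)-e_\beta|/2$. By \eqref{eopen}, the map $v\mapsto\prod_i\Phi_i'(z(v,\sigma(t(v))))$ has closed graph, so it has a fixed point $v\in L$. Put $h=\sigma(t(v))$ and $z=z(v,h)$. Then $v_i\in\Phi_i'(z)$ for all $i$, and every $z_i$ satisfies (G1) and (G2). By \eqref{ealpha}, $h_{i\alpha}\ne\one$ for all $i$.

\medskip
\emph{Step 4: restoring (G3).} For $\xi<\lambda_\alpha$ define $\omega_i^\xi\in\Omega_\alpha$ to be $\lambda_\alpha\setminus\{\xi\}$ if $r(v_i)=e_*$, and $\lambda_\alpha$ otherwise. Write $\widehat G^I=\big(B^I\times\prod_jQ_j\big)\times\Omega^I$, and let $\zeta$ be the first component of $z$ in this splitting. The points $z^\xi=(\zeta,\omega^\xi)$ belong to $G^I$. We claim that for every open $O\subseteq\widehat G^I$,
\begin{equation}\label{efew}
z\in\overline O\quad\Longrightarrow\quad|\{\xi<\lambda_\alpha:z^\xi\notin\overline O\}|<\lambda_\alpha.
\end{equation}

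Suppose not. Then for $\lambda_\alpha$ many $\xi$, the set $O$ misses a neighbourhood
$$U_\xi=V_\xi\times\{\omega\in\Omega^I:\omega_i\in\Omega_\alpha\text{ and }\omega_i\cap E_\xi=\omega_i^\xi\cap E_\xi\text{ for }i\in I_\xi\},$$
where $I_\xi\subseteq I$ is finite, $E_\xi$ is $\alpha$-small and contains $\xi$, and $V_\xi$ is a basic neighbourhood of $\zeta$. The set $V_\xi$ is described by a finite set of coordinates, a number $1/k$, and a $\beta$-small set for each of these coordinates $(i,\beta)$ at which $h_{i\beta}=\one$. In the last case $\beta\ne\alpha$.

If we leave aside the small sets with $\beta>\alpha$, there are at most $\theta_\alpha$ possibilities for this description and for $I_\xi$. This is because $\kappa\le\theta_\alpha$, and $2^{\lambda_\beta}\le\theta_\alpha$ for $\beta<\alpha$. Since $\lambda_\alpha>\theta_\alpha$ is regular, one possibility occurs for $\lambda_\alpha$ many $\xi$, and we keep only these. For $\beta>\alpha$, a union of $\lambda_\alpha$ many $\beta$-small sets is $\beta$-small. Taking these unions shrinks the sets $V_\xi$ to a common neighbourhood $V$ of $\zeta$. So we may assume that $V_\xi=V$ and $I_\xi=I_0$ for all retained $\xi$. By Lemma \ref{lset}(i) we may also assume that the sets $E_\xi$ have a root $E$, and we discard the indices $\xi\in E$.

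The set $V\times\{\omega:\omega_i\in\Omega_\alpha\text{ and }\omega_i\supseteq E\text{ for }i\in I_0\}$ is a neighbourhood of $z$. It therefore contains a point $(\zeta',\omega')\in O$. As $O$ is open, there is an $\alpha$-small set $E'$ such that this point stays in $O$ when the sets $\omega_i'$, $i\in I_0$, are changed outside $E'$. The $\lambda_\alpha$ many sets $E_\xi\setminus E$ are pairwise disjoint, so one of them misses $E'$. On that set, change each $\omega_i'$, $i\in I_0$, to agree with $\omega_i^\xi$. The two already agree on $E$, since both contain it. We obtain a point of $O\cap U_\xi$. This contradiction proves \eqref{efew}.

The family $\bigcup_i\mathcal O_i$ has size at most $\kappa$. By \eqref{efew} and the regularity of $\lambda_\alpha$, there is a single $\xi$ such that $z^\xi\in\overline O$ for every $O$ in this family with $z\in\overline O$. Lemma \ref{lmin} gives
$$v_i\in\Phi_i'(z)\subseteq\Phi_i'(z^\xi)\subseteq\Phi_i(z^\xi)\qquad(i\in I).$$
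Thus $g=z^\xi$ satisfies \eqref{egoal}.
\end{proof}

Theorems \ref{tfin} and \ref{tinf} together prove Theorem \ref{tmain}.

\begin{remark}
Our unsolvable games have zero payoffs and continuous single-valued constraints with finite-dimensional ranges, while the existence statements cover all admissible games. Theorem \ref{tmain} therefore holds for every class of games between these two, for instance for admissible games with continuous payoffs and continuous constraint maps.
\end{remark}

\subsection{An Upper Bound for the Critical Number}\label{s43}

Large critical numbers require large strategy sets. The proof combines Lemma \ref{lmin} with the classical fact that the closure of an open set in a product depends on few coordinates \cite{RS}. Here the players may have different strategy sets.

\begin{theorem}\label{tred}
Let $\theta$ be an infinite cardinal. For $i\in I$, let $X_i$ have density at most $\theta$ and let $K_i\subseteq Y_i$ be compact. Suppose that, for every $J\subseteq I$ with $|J|\le\theta$, every system on $(X_i)_{i\in J}$ with values in $(K_i)_{i\in J}$ has a solution. Then the same holds for $J=I$. In particular, if $X$ has density at most $\theta$, then $\crit(X,p)\le\theta$ or $\crit(X,p)=\infty$.
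\end{theorem}

\begin{proof}
Let $(M_i)_{i\in I}$ be a system with values in the sets $K_i$. Take $M_i'$ and $\mathcal O_i$ from Lemma \ref{lmin}, applied with $p_i$. For $O\in\mathcal O_i$, a maximal disjoint family of basic open subsets of $O$ has union dense in $O$. It has size at most $\theta$ by Lemma \ref{lset}(ii). So membership in $\overline O$ depends on at most $\theta$ coordinates. Since $Pr_i(y)$ depends only on the class of $y$ modulo $\ker p_i$, there is a set $J_i\subseteq I\setminus\{i\}$ with $|J_i|\le\theta$ such that $Pr_i(M_i'(x_{-i}))$ depends only on $(x_j)_{j\in J_i}$.

Call $J\subseteq I$ \emph{saturated} if $J_i\subseteq J$ for all $i\in J$. For such $J$, the conditions $x_i\in Pr_i(M_i'(x_{-i}))$, $i\in J$, involve only $x_J=(x_i)_{i\in J}$. By Zorn's lemma there is a pair $(J,x_J)$, with $J$ saturated, that satisfies these conditions and is maximal under extension. Suppose that $i_0\notin J$. The smallest saturated set $J'$ containing $i_0$ has size at most $\theta$. Keep $x_J$ fixed, and fix arbitrary strategies outside $J\cup J'$. The maps $M_i'$, $i\in J'\setminus J$, then form a system, which has a solution by hypothesis. This extends $x_J$ to the saturated set $J\cup J'$, a contradiction. Hence $J=I$.
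\end{proof}

\begin{corollary}\label{cseq}
Suppose that, for every countable $J\subseteq I$ and every choice of minimizing sequences $(x_i^k)_k$ in $X_i$, $i\in J$, the sequence $(x^k)_k$ has a cluster point in $\prod_{i\in J}X_i$. Then every admissible game on $(X_i,p_i)_{i\in I}$ has a best approximate solution.
\end{corollary}

\begin{proof}
Let $K_i$ be a compact set containing the range of $F_i$. For each $k$ choose a polytope $C_i^k\subseteq X_i$ with $d_{p_i}(y,C_i^k)\le d_{p_i}(y,X_i)+1/k$ on $K_i$. Let $X_i'$ be the closure in $X_i$ of $\operatorname{co}\bigcup_kC_i^k$. This set is separable, and a nearest point in $X_i'$ to a point of $K_i$ is also nearest in $X_i$. By Theorem \ref{tred}, it suffices to solve an arbitrary system $(M_i)_{i\in J}$ on $(X_i')_{i\in J}$ with values in the sets $K_i$, where $J$ is countable.

Theorem \ref{tSV}, applied to the polytopes, gives $x^k\in\prod_{i\in J}C_i^k$ and $y_i^k\in M_i(x_{-i}^k)$ with
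$$p_i(y_i^k-x_i^k)\le d_{p_i}(y_i^k,X_i)+1/k.$$
After passing to a diagonal subsequence, there are $a_i\in K_i$ with $p_i(y_i^k-a_i)\to0$. Then $(x_i^k)_k$ is minimizing for $a_i$. By the hypothesis and the compactness of $\prod_iK_i$, a subnet of $(x^k,y^k)$ converges to some $(x,y)$ with $x_i\in X_i'$. In the limit, $y_i\in M_i(x_{-i})$ and $p_i(y_i-x_i)=d_{p_i}(y_i,X_i)$.
\end{proof}

\begin{remark}\leavevmode
\begin{itemize}
\item[(i)] Corollary \ref{cseq} contains Theorem \ref{tSV}, because a minimizing sequence in an approximatively compact set converges along every free ultrafilter. By a diagonal argument, it also applies when every minimizing sequence in each $X_i$ has a subsequence converging in $X_i$. So nets may be replaced by sequences in Theorem \ref{tSV}, even for uncountably many players in non-metrizable spaces.
\item[(ii)] Theorem \ref{tinf} uses a semi-norm with non-trivial kernel. We do not know whether an infinite critical number can occur when $Y$ is a Banach space and $p$ is its norm. In the separable case, Theorem \ref{tred} leaves only $\aleph_0$ undecided.
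\end{itemize}
\end{remark}

\subsection{Consequences for Quasi-Optimization Problems}\label{s44}

Let $U$ be a convex subset of a normed space $V$. Let $f:V\to\mathbb R$ be continuous and quasi-concave, and let $K:U\to2^V$ be continuous, with non-empty closed convex values and relatively compact range. A point $u\in U$ is a best approximate solution of the quasi-optimization problem $QuOp(K,f)$ if it is a nearest point in $U$ to a maximizer of $f$ over $K(u)$. Such a point exists when $U$ is approximatively compact \cite{SV}. That hypothesis passes to finite $\ell_2$-products, but the conclusion does not.

\begin{corollary}
Let $(Y,p,X)$ be as in Theorem \ref{tfin}, and give $Y^m$ the norm $(\sum_ip(y_i)^2)^{1/2}$. Every problem $QuOp(K,f)$ on $X^m$ has a best approximate solution if $m\le n$, and some such problem has none if $m=n+1$.
\end{corollary}

\begin{proof}
Nearest points in $X^m$ are computed coordinatewise. By Berge's maximum theorem \cite{AB} and quasi-concavity, the maximizing map of $QuOp(K,f)$ is a Kakutani map. For $m\le n$ apply Theorem \ref{tfin}(a). For $m=n+1$ take $f=0$ and $K(x)=\{(f_i(x_{-i}))_i\}$, with the maps $f_i$ of Theorem \ref{tfin}(b).
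\end{proof}

\begin{remark}
For $n=1$ we have $R_1(t)=\{S(t)\}$. By \eqref{epr}, $X$ is then a Chebyshev subspace with discontinuous metric projection. The conclusion of Fan's best approximation theorem holds for every continuous map $X\to Y$ with relatively compact range, and it fails for some such map $X^2\to Y^2$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AB} C.D. Aliprantis and K.C. Border, \textit{Infinite Dimensional Analysis}, 3rd ed., Springer, Berlin, 2006.
\bibitem{aussel} D. Aussel, A. Sultana and V. Vetrivel, On the existence of projected solutions of quasi-variational inequalities and generalized Nash equilibrium problems, \textit{J. Optim. Theory Appl.} 170 (2016) 818--837.
\bibitem{brown1} A.L. Brown, A rotund reflexive space having a subspace of codimension two with a discontinuous metric projection, \textit{Michigan Math. J.} 21 (1974) 145--151.
\bibitem{brown2} A.L. Brown, Set valued mappings, continuous selections, and metric projections, \textit{J. Approx. Theory} 57 (1989) 48--68.
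\bibitem{bueno} O. Bueno and J. Cotrina, Existence of projected solutions for generalized Nash equilibrium problems, \textit{J. Optim. Theory Appl.} 191 (2021) 344--362.
\bibitem{calderon} C. Calder\'on and J. Cotrina, Remarks on projected solutions for generalized Nash games, arXiv:2307.13171 (2023).
\bibitem{castellani} M. Castellani, M. Giuli, M. Milasi and D. Scopelliti, Projected solutions of generalized quasivariational problems in Banach spaces, \textit{Nonlinear Anal. Real World Appl.} 76 (2024) 104021.
\bibitem{debreu} G. Debreu, A social equilibrium existence theorem, \textit{Proc. Nat. Acad. Sci.} 38 (1952) 886--893.
\bibitem{engelking} R. Engelking, \textit{General Topology}, Heldermann, Berlin, 1989.
\bibitem{fan} K. Fan, Extensions of two fixed point theorems of F.E. Browder, \textit{Math. Z.} 112 (1969) 234--240.
\bibitem{frolik} Z. Frol\'ik, On two problems of W.W. Comfort, \textit{Comment. Math. Univ. Carolin.} 8 (1967) 139--144.
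\bibitem{GS} J. Ginsburg and V. Saks, Some applications of ultrafilters in topology, \textit{Pacific J. Math.} 57 (1975) 403--418.
\bibitem{kunen} K. Kunen, \textit{Set Theory: An Introduction to Independence Proofs}, North-Holland, Amsterdam, 1980.
\bibitem{mcarthur} W.G. McArthur, Hewitt realcompactifications of products, \textit{Canad. J. Math.} 22 (1970) 645--656.
\bibitem{ostrand} P.A. Ostrand, Dimension of metric spaces and Hilbert's problem 13, \textit{Bull. Amer. Math. Soc.} 71 (1965) 619--622.
\bibitem{phelps} R.R. Phelps, \textit{Convex Functions, Monotone Operators and Differentiability}, 2nd ed., Springer, Berlin, 1993.
\bibitem{reich} S. Reich, Approximate selections, best approximations, fixed points, and invariant sets, \textit{J. Math. Anal. Appl.} 62 (1978) 104--113.
\bibitem{RS} K.A. Ross and A.H. Stone, Products of separable spaces, \textit{Amer. Math. Monthly} 71 (1964) 398--403.
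\bibitem{stallings} J. Stallings, Fixed point theorems for connectivity maps, \textit{Fund. Math.} 47 (1959) 249--263.
\bibitem{SV} A. Sultana and S. Valecha, Best approximate solution for generalized Nash games and quasi-optimization problems, arXiv:2204.00782 (2022).
\bibitem{tian} G. Tian and J. Zhou, The maximum theorem and the existence of Nash equilibrium of (generalized) games without lower semi-continuities, \textit{J. Math. Anal. Appl.} 166 (1992) 351--364.
\end{thebibliography}

\end{document}
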